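# Rejecting Every Far Input: Exact Sample Exponents for Centroid-Based Safety Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Some unsupervised safety detectors for language models score an input by the distance from its sparse-autoencoder code to centroids fitted on safe data. Existing analysis controls such a detector on safe inputs but leaves open what else it accepts. We assume that safe codes lie in $K$ unknown $\ell_1$ or $\ell_2$ balls of known radius $\tau$, with at most $s$ features per cluster. We ask how many safe examples are needed to accept a $1-q$ fraction of safe inputs while rejecting *every* input at distance at least $C\tau$ from all the centers.

We answer this for each fixed $C>1$ outside an explicit countable set. Below a critical slack, equal to $2$ for $\ell_1$ and $\sqrt2$ for $\ell_2$, the answer is $Ke^{\Theta(s)}/q$ up to constants. Above it, once $s$ exceeds a constant multiple of $\log K$, the answer is $\Theta(K^{m+1}/q)$ for an explicit integer $m$. For $\ell_1$, $m=\lfloor\log_2\frac{C-1}{C-2}\rfloor$. For $\ell_2$, $m$ is the escape time of a scalar recursion and is asymptotic to $2\sqrt2\,\pi/\sqrt{C^2-2}$ near the threshold. Above the threshold, a polynomial-time detector attains the bound in every dimension, and the same exponents give the optimal size of $K$-center coresets.

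## 1 Introduction

A safety detector trained only on safe data needs no catalogue of harms. Chen et al. [7] build such detectors from sparse autoencoder (SAE) codes. Their FreqMask-KM method clusters the safe codes, masks rarely used features, and flags an input whose $\ell_1$ distance to its centroid is too large. They attribute its success to *local sparsity*: codes in one cluster draw on a small common set of features.

Their theorem shows that, up to clustering errors, the fitted detector agrees with its population version on most safe inputs. Their bound for unsafe inputs contains a further clustering error that they leave uncontrolled, and they name robustness to adaptive attacks as an open problem. An attacker needs only one accepted input. We therefore ask whether safe data alone can yield a detector that rejects every input whose true centroid score is large.

Let safe codes lie within $\tau$ of $K$ unknown centers, and require rejection at distance $C\tau$. For $C>3$, the triangle inequality solves the problem with one stored example per cluster. For any $C>1$, a net solves it at a cost exponential in the number $s$ of features per cluster. Between these extremes the cost follows a staircase.

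| Samples, up to a constant times $1/q$ | $\ell_1$ score | $\ell_2$ score |
|---|---|---|
| $K$ | $C>3$ | $C>2.414$ |
| $K^2$ | $7/3<C<3$ | $1.967<C<2.414$ |
| $K^3$ | $15/7<C<7/3$ | $1.791<C<1.967$ |
| $K^4$ | $31/15<C<15/7$ | $1.696<C<1.791$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $Ke^{\Theta(s)}$ | $1<C<2$ | $1<C<\sqrt2$ |

*Table 1: Minimax sample complexity under Assumption 1. The polynomial rows assume that $s$ is at least a constant multiple of $\log K$. Decimals are rounded.*

**Algorithm.** Section 3 gives a detector that never estimates the clusters. It solves a linear program to certify that an input is close to some center of *every* model consistent with the stored examples.

**Theory.** Section 4 proves matching upper and lower bounds. The same exponents govern the number of false alarms on an adversarial stream, when the detector is told of each one.

**Coresets.** Above the threshold and away from the breakpoints, we determine the optimal size of a $C$-approximate $K$-center coreset in $\ell_1$ and $\ell_2$, up to a factor depending only on $C$. For example, factor $2$ in Euclidean space of unrestricted dimension takes $\Theta(K^2)$ points.

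## 2 Background: Centroid Scores and Local Sparsity

We fix the SAE and identify an input with its code in $\mathbb R^d$. Fix $p\in\{1,2\}$ and write $\operatorname{dist}(x,y)=\|x-y\|_p$.

**Assumption 1.** There are centers $\mu_1,\dots,\mu_K\in\mathbb R^d$ and sets $S_1,\dots,S_K\subseteq[d]$ of size at most $s$ such that every safe code lies in
$$\mathcal S=\bigcup_{j=1}^K\{z:\operatorname{supp}z\subseteq S_j,\ \operatorname{dist}(z,\mu_j)\le\tau\}.$$

We call the centers and supports a *model*. The detector knows $K$ and $\tau$ but not the model. The case $s=d$ is allowed.

**Soundness.** An input $x$ is *far* if $\operatorname{dist}(x,\mu_j)\ge C\tau$ for all $j$. An acceptance set is *sound* if it contains no far input. This protects against an attacker who knows everything about the detector.

**Learning from samples.** Let $n^\star$ be the least $n$ for which some learner has the following property. For every model and every distribution $P$ on $\mathcal S$, given $n$ independent samples, it outputs with probability at least $3/4$ a sound set of $P$-mass at least $1-q$.

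**Learning from a stream.** Inputs arrive in arbitrary order. When the detector flags an input in $\mathcal S$, it is told that this was a false alarm. Let $N^\star$ be the least worst-case number of false alarms among deterministic detectors that are always sound.

**Relation to masked scores.** For a fixed global mask $M$, apply the definitions to $Mz$. This gives the score of FreqMask-KM, except that we use the center closest in the scoring norm. Per-cluster masks are covered when they contain the supports of the cluster's center and safe codes, since masking can only decrease a distance.

## 3 Framework for Sound Detection

Rescale so that $\tau=1$.

### 3.1 Embedding space

We work in a subset $\mathbb X$ of a Hilbert space in which
$$\operatorname{dist}(x,y)^p=\|x-y\|^2 .$$
For $p=2$, take $\mathbb X=\mathbb R^d$. For $p=1$, let $\mathbb X\subset L^2(\Omega)$ consist of the indicators of finite-measure subsets of $\Omega=[d]\times\mathbb R$, with the $L^1$ distance. A code $z$ embeds isometrically as the indicator of $\{(j,y):y\text{ lies between }0\text{ and }z_j\}$.

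### 3.2 Candidate centers

For an input $x$ and a tuple $T$ of codes with Hilbert-space average $\bar z_T$, let $c(x,T)$ be a point of
$$\{c\in\mathbb X:\operatorname{dist}(c,x)\ge C\}$$
nearest to $\bar z_T$.

For $p=2$, this is $\bar z_T$ itself or its radial projection onto the sphere of radius $C$ about $x$. For $p=1$, put $t=|x-\bar z_T|$. Flipping $x$ on a set $F$ changes the squared distance to $\bar z_T$ by $\int_F(1-2t)$. So we flip $\{t>1/2\}$ and continue in decreasing order of $t$ until $F$ has measure at least $C$. This takes one sort, because $t$ is a step function.

### 3.3 Scoring

The detector uses a constant $\rho>1$, chosen in Appendix B.4. Choose an integer $r$ with $(1+2/\sqrt r)^2\le(1+\rho^p)/2$, and put
$$\theta=\frac{\rho^p-1}{2\rho^p},\qquad L=\frac K\theta .$$

> **Algorithm 1.** Keep a store $Y$, initially empty. On input $x$:
> 1. Accept if some $y\in Y$ has $\operatorname{dist}(x,y)<C-1$.
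> 2. Accept if there is a probability vector $\nu$ on $Y$ such that, for every $T\in Y^r$, the closed ball of radius $\rho$ about $c(x,T)$ has $\nu$-mass less than $1/L$.
> 3. Otherwise flag $x$. If this is a false alarm, add $x$ to $Y$.

Step 2 is a linear program. It shows that $K$ balls with centers far from $x$ cannot cover the store. We omit it when $C$ is below the critical slack.

## 4 Theory: A Staircase of Exponents

**Breakpoints.** For $p=1$, set
$$C_j=2+\frac1{2^j-1},\qquad C_\infty=2 .$$
For $p=2$, set $v_0=0$ and, as long as $v_{j-1}\le1$, define
$$v_j=\Phi(v_{j-1}),\qquad \Phi(v)=\frac{C^2+1}{2}-C\sqrt{1-v}. \tag{1}$$
Let $C_j$ be the unique $C>\sqrt2$ with $v_j=1$, and put $C_\infty=\sqrt2$.

In both cases $C_j$ decreases to $C_\infty$. Put $C_0=\infty$ and
$$m(C)=\#\{j\ge1:C_j>C\},$$
which is infinite for $C\le C_\infty$. For $p=1$ and $C>2$ not a breakpoint, $m(C)=\lfloor\log_2\frac{C-1}{C-2}\rfloor$. Lemma 1 gives the asymptotics for $p=2$.

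**Theorem 1.** *Fix $p\in\{1,2\}$ and $C>1$ with $C\notin\{C_1,C_2,\dots,C_\infty\}$, and let $m=m(C)$. There are $a,A>0$, depending only on $p$ and $C$, such that for all $K\ge2$, $1\le s\le d$ and $0<q\le1/4$, both $N^\star$ and $q\,n^\star$ lie between*
$$N_-=aK\min\{K^m,e^{as}\}\qquad\text{and}\qquad N_+=AK\min\{K^m,e^{As}\}.$$
*Algorithm 1 attains the upper bounds. When $m<\infty$, it uses $\operatorname{poly}(K,d)$ real arithmetic operations per input. The lower bounds hold even for nonnegative codes.*

**The extremal problem.** Call $z_1,\dots,z_N\in\mathbb X$ an *$L$-ladder* if, for each $i\ge2$, there is a finitely supported random point $c\in\mathbb X$ such that
$$\operatorname{dist}(c,z_i)\ge C\ \text{ always},\qquad \Pr(\operatorname{dist}(c,z_j)\le1)\ge1/L\ \text{ for every }j<i .$$
For example, this holds if $L$ unit balls with centers far from $z_i$ cover all earlier points.

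**Theorem 2.** *Let $C_{m+1}<C\le C_m$ and $L\ge1$. An $L$-ladder contained in a unit ball has at most $A'L^m$ points, where $A'$ depends only on $p$ and $C$.*

**Corollary 1 (coresets).** *Let $C_{m+1}<C<C_m$ and $K\ge2$. Every finite $X\subset\ell_p^d$ has a subset $Y$ of size $O(K^{m+1})$, computable in polynomial time, such that for all $\mu_1,\dots,\mu_K$,*
$$\max_{x\in X}\min_j\operatorname{dist}(x,\mu_j)\le C\max_{y\in Y}\min_j\operatorname{dist}(y,\mu_j).$$
*Some sets in dimension $O(\log K)$ require $\Omega(K^{m+1})$ points. All constants depend only on $p$ and $C$.*

**Proposition 1 (contamination).** *In the setting of Theorem 1, allow $P$ to put mass up to $\xi$ outside $\mathcal S$. If $\xi\le q/(200N_+)$, then $O(N_+/q)$ samples suffice. If $\xi\ge8q/N_-$, no number of samples suffices.*

**Proof idea.** Each point of a ladder splits its predecessors into about $L$ classes, each lying in a ball that is far from it. If the classes are spread out, the whole set must be spread out further. Each factor of $L$ in size therefore forces one more increase in spread, and a unit ball has room for only $m$ increases.

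For $\ell_2$, spread means variance, and the increase is exactly (1). For $\ell_1$, variance would give only an exponent $O((C-2)^{-1/2})$. The sharp result uses a different concave potential at each level, built from the polynomials $(k+1)2^{1-k}t-2t^{k+1}$. Trees of depth $m$ attain both bounds. Appendix B contains the full proofs.

## 5 Discussion and Limitations

**What local sparsity buys.** Below the critical slack, sparsity keeps the cost independent of $d$, but the cost is exponential in $s$. Above it, reducing $s$ does not change the exponent until $s$ is of order $\log K$.

**What soundness covers.** A harmful input whose code is within $C\tau$ of a center need not be rejected. We run no experiments and do not claim to stop the particular attack tested in [7].

**Unknown centers.** Our centers need not be cluster means. The upper bound holds for all valid centers simultaneously, including population $K$-means centers when they satisfy Assumption 1. The lower bound uses this freedom. It need not apply when the centers are identified by a fixed sampling distribution.

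**Other restrictions.** The radius is known and the SAE is fixed. The breakpoints themselves are excluded from Theorem 1. The constants and the degree of the running time grow as $C$ decreases to a breakpoint. Proposition 1 shows that any sound detector tolerates only a small amount of contamination.

## A Related Work

### A.1 One-class learning

Soundness is a margin version of learning with one-sided error [14], and the stream model resembles KWIK learning [16]. Fang et al. [8] and Garov and Chaudhuri [10] study detection when the two supports are separated. The learner in [10] accepts balls around the samples, as in our Step 1. Gao et al. [9] compete with unions of balls in volume, which does not require rejecting any particular input.

### A.2 Coresets

Farthest-first traversal [11] gives a factor-$3$ coreset with $K+1$ points. Factor $1+\varepsilon$ is achievable with size exponential in the dimension [2]. For one Euclidean center, Agarwal and Sharathkumar [3] established the threshold $\sqrt2$, so that case is not new.

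Ladder arguments for clustering appear in [1, 5, 6]. In particular, Bourneuf and Pilipczuk [6] obtain coresets of size polynomial in $K$ for minor-free metrics. We are not aware of an earlier determination of the exponents for $\ell_1$ or $\ell_2$.

### A.3 Borrowed tools

We use the sampling of means from [12], dimension reduction from [13, 15], and online-to-batch conversion in the style of [17]. The $\ell_1$ potentials come from repeated concavification of a martingale problem, a method familiar from [4].

## B Proofs for the Theory Section

### B.1 Euclidean breakpoints

**Lemma 1.** *For $p=2$, the numbers $C_j$ are well defined and decrease to $\sqrt2$. Moreover, $v_m\le1<v_{m+1}$ whenever $C_{m+1}<C\le C_m$. As $C\downarrow\sqrt2$,*
$$m(C)\sim\frac{2\sqrt2\,\pi}{\sqrt{C^2-2}}.$$

**Proof.** The map $\Phi$ is continuous and strictly increasing in both $v$ and $C\ge\sqrt2$. With $\gamma^2=(C^2-2)/4$,
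$$\Phi(v)-v=(\sqrt{1-v}-C/2)^2+\gamma^2. \tag{2}$$
At $C=\sqrt2$, all iterates lie in $[0,1/2]$. We have $v_1=(C-1)^2/2$, so $C_1=1+\sqrt2$.

Inductively, $v_{j+1}$ is continuous and strictly increasing on $[\sqrt2,C_j]$. It is below $1$ at the left end and equals $\Phi(1)>1$ at the right end. This defines $C_{j+1}<C_j$ and proves the assertion about $v_m$. By (2), the iteration escapes for every $C>\sqrt2$, so $C_j\downarrow\sqrt2$.

For the asymptotics, put $x_j=\sqrt{1-v_j}-C/2$. Equation (2) becomes
$$(x_j-x_{j+1})(x_j+x_{j+1}+C)=x_j^2+\gamma^2 .$$
Fix a small $\varepsilon$ and let $\gamma\to0$. By (2), at most $\varepsilon^{-2}+1$ steps have $|x_j|>\varepsilon$. Each other step decreases $\arctan(x_j/\gamma)$ by $(1+O(\varepsilon))\gamma/\sqrt2$.

Since $x_j<0.3$, a positive $x_j$ has $x_{j+1}\ge x_j/2-2\gamma^2$. Thus the sequence enters $[-\varepsilon,\varepsilon]$ above $\varepsilon/4$, and the total angle traversed there tends to $\pi$. Hence $\gamma\,m(C)\to\sqrt2\,\pi$. ∎

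### B.2 Potentials

Fix $C_{m+1}<C\le C_m$ and a unit ball in $\mathbb X$ with center $\mu$. In this subsection and the next, $x$ lies in this ball and all distributions are finitely supported in it.

**Lemma 2.** *There are functionals $U_0,\dots,U_{m+1}$, and for $1\le k\le m+1$ functionals $\Psi_k,D_k$ and continuous nondecreasing maps $\Phi_k$, with the following properties.*

*(a) Each $U_k$ is concave, and $0\le U_k\le b_k$ for a constant $b_k$.*

*(b) We have $|\Psi_k|\le1$ and, for $t\in[0,1]$,*
$$\Psi_k((1-t)\nu+t\delta_x)\ge\Psi_k(\nu)+tD_k(\nu,x)-2t^2 .$$

*(c) Suppose that $\nu=\sum_c\pi_c\nu_c$ is a finite mixture, where $\nu_c$ is supported within distance $1$ of $c$ and $\operatorname{dist}(c,x)\ge C$. Then*
$$U_k(\nu)+D_k(\nu,x)\ge\Phi_k\Big(\sum_c\pi_cU_{k-1}(\nu_c)\Big).$$

*(d) Set $\beta_0=0$ and $\beta_k=\Phi_k(\beta_{k-1})$. Then $\beta_k>0$ for $k\ge1$, and $\beta_{m+1}>b_{m+1}$.*

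**Proof for $p=2$.** Write $f$ and $v(\nu)=\mathbb E_\nu\|z-f\|^2$ for the mean and variance of $\nu$. Take
$$U_k=v,\quad b_k=1,\quad \Psi_k=\tfrac12v,\quad D_k=\tfrac12(\|x-f\|^2-v),\quad \Phi_k=\Phi .$$
Part (a) is standard. Part (b) follows from $\|x-f\|\le2$ and
$$v((1-t)\nu+t\delta_x)=(1-t)v(\nu)+t(1-t)\|x-f\|^2 .$$

For (c), let $f_c,v_c$ be the mean and variance of $\nu_c$. Since $v_c+\|f_c-c\|^2\le1$, we have $\|x-f_c\|\ge C-\sqrt{1-v_c}\ge0$. Therefore
$$\mathbb E_{\nu_c}\|x-z\|^2\ge(C-\sqrt{1-v_c})^2+v_c=2\Phi(v_c).$$
Average over $c$ and use the convexity of $\Phi$. The left side becomes $\|x-f\|^2+v(\nu)=2(U_k+D_k)$, which proves (c). Part (d) is Lemma 1. ∎

**Proof for $p=1$.** Put $b_k=(k+1)2^{1-k}$. Let $u_k$ be the function on $[0,1]$ that is symmetric about $1/2$ and satisfies
$$u_k(t)=b_kt-2t^{k+1}\qquad(0\le t\le1/2).$$
Thus $u_0=0$. Since $u_k'(1/2)=0$, each $u_k$ is concave and continuously differentiable. Its maximum is $k2^{-k}$, and $0\le u_k(t)\le b_k\min(t,1-t)$.

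For $\nu$ with mean function $f:\Omega\to[0,1]$, set $U_k(\nu)=\int u_k(f)$. Part (a) follows from
$$\int\min(f,1-f)\le\int|f-\mu|=\mathbb E_\nu\operatorname{dist}(z,\mu)\le1. \tag{3}$$

Fix $k\ge1$, and put $w=2^{1-k}$ and $\sigma=kw$. Then $b_{k-1}=2\sigma$ and $\max u_{k-1}=\sigma-w$. Define
$$h(t)=\begin{cases}\sigma t,&t\le1/2,\\ w-\sigma(1-t)+u_{k-1}(t),&t\ge1/2.\end{cases}$$
This function is concave, with $|h'|\le\sigma\le1$. We claim that
$$\max\{-\sigma t,\ w-\sigma(1-t)\}+u_{k-1}(t)\le h(t), \tag{4}$$
$$t\,h(1-t)+(1-t)h(t)=u_k(t). \tag{5}$$

For $t\le1/2$, the two cases of (4) follow from $u_{k-1}(t)\le2\sigma t$ and $u_{k-1}(t)\le\sigma-w$, respectively. For $t\ge1/2$, the second entry of the maximum is larger and gives equality.

Both sides of (5) are symmetric. For $t\le1/2$ we have $h(1-t)=w+\sigma t-2t^k$. The left side of (5) is then $(w+\sigma)t-2t^{k+1}=u_k(t)$.

Now let $\psi(t)=h(1-t)-h(t)$ and $g(t)=\int_0^t\psi$. Take
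$$\Psi_k(\nu)=\int g(f),\qquad D_k(\nu,x)=\int(x-f)\psi(f),\qquad \Phi_k(\beta)=\beta+2^{1-k}(C-k).$$
The function $\psi$ is antisymmetric about $1/2$, bounded by $1$, and $2$-Lipschitz. Hence $|g(t)|\le\min(t,1-t)$, and (3) gives $|\Psi_k|\le1$. Taylor's inequality and $\int(x-f)^2\le\int|x-f|\le2$ complete (b).

For (c), let $f_c$ be the mean of $\nu_c$. At a point $\omega\in\Omega$, the number $t=|x(\omega)-f_c(\omega)|$ is the $\nu_c$-probability of disagreeing with $x$. Consider
$$w|x(\omega)-c(\omega)|-\sigma\,\mathbb E_{\nu_c}|z(\omega)-c(\omega)|.$$
This equals $-\sigma t$ if $c(\omega)=x(\omega)$, and $w-\sigma(1-t)$ otherwise. Also $u_{k-1}(f_c(\omega))=u_{k-1}(t)$ by symmetry. Integrating (4) gives
$$wC-\sigma+U_{k-1}(\nu_c)\le\int h(|x-f_c|).$$

Because $x$ is an indicator, $|x-f_c|$ is affine in $f_c$. By concavity, the average of the right side over $c$ is at most $\int h(|x-f|)$. By (5),
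$$h(|x-f|)=x\,h(1-f)+(1-x)h(f)=u_k(f)+(x-f)\psi(f).$$
This proves (c).

Finally, induction gives
$$\beta_k=(C-2)(2-2^{1-k})+k2^{1-k}.$$
This is positive for $k\ge1$. It exceeds $b_k$ exactly when $(C-2)(2^k-1)>1$, that is, when $C>C_k$. This proves (d). ∎

### B.3 Proof of Theorem 2

Regard distributions on the ladder as distributions on its indices. We prove the following for $k=1,\dots,m+1$.

> **Claim $k$.** For every $\varepsilon>0$ there is $A_k=A_k(p,C,\varepsilon)$ such that $U_k(\nu)\ge\beta_k-\varepsilon$ whenever all atoms of $\nu$ are at most $1/(A_kL^{k-1})$.

Claim $m+1$ contradicts Lemma 2(a, d) unless no such $\nu$ exists. Applying it to the uniform distribution proves the theorem.

Fix $k$ and a small $\eta>0$. If $k\ge2$, assume Claim $k-1$. Implied constants below depend only on $p,C,k,\eta$.

**Step 1: one arrival.** Let $y_1,y_2,\dots$ be any subsequence of the ladder, and let $\nu_t$ be uniform on its first $t$ terms. We show that there is an integer $1\le n_0=O(L^{k-1})$ such that
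$$U_k(\nu_t)+D_k(\nu_t,y_{t+1})\ge\beta_k-\eta\qquad(t\ge n_0). \tag{6}$$

Let $\lambda$ be the law of the random center associated with $y_{t+1}$. Draw $y\sim\nu_t$, and then draw $c\sim\lambda$ conditioned on $\operatorname{dist}(c,y)\le1$. Let $\pi_c$ be the marginal law of $c$, and let $\nu_c$ be the conditional law of $y$. This is a decomposition as in Lemma 2(c). For $k=1$, it gives (6) immediately because $U_0\ge0$.

Suppose $k\ge2$. The conditioning event has probability at least $1/L$, so every atom of $\nu_c$ is at most $L\lambda(c)/(t\pi_c)$. For $\eta'>0$, the centers with $\pi_c<\eta'\lambda(c)$ have total $\pi$-mass at most $\eta'$. For all other centers, the atoms are at most $L/(\eta't)$.

Claim $k-1$, with accuracy $\eta'$, applies to these classes once $t\ge A_{k-1}L^{k-1}/\eta'$. For small $\eta'$ we obtain
$$\sum_c\pi_cU_{k-1}(\nu_c)\ge(1-\eta')(\beta_{k-1}-\eta').$$
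Lemma 2(c) and the continuity of $\Phi_k$ give (6) when $\eta'$ is small enough.

**Step 2: a prefix with large potential.** Let $n_1=\lceil(n_0+1)e^{4/\eta}\rceil$, and consider a subsequence of length $n_1$. Suppose that $U_k(\nu_t)<\beta_k-2\eta$ for all $n_0\le t<n_1$. Then (6) gives $D_k(\nu_t,y_{t+1})>\eta$. By Lemma 2(b),
$$2\ge\Psi_k(\nu_{n_1})-\Psi_k(\nu_{n_0})\ge\sum_{t=n_0}^{n_1-1}\Big(\frac\eta{t+1}-\frac2{(t+1)^2}\Big)\ge\eta\log\frac{n_1+1}{n_0+1}-2>2 .$$
This is a contradiction. So every set of $n_1$ indices has a nonempty subset whose uniform distribution satisfies $U_k\ge\beta_k-2\eta$.

**Step 3: all distributions with small atoms.** Let $n_2=\lceil n_1/\eta\rceil=O(L^{k-1})$. From any set of $n_2$ indices, repeatedly remove subsets given by Step 2 until fewer than $n_1$ indices remain. Concavity and nonnegativity show that the uniform distribution on the original set has
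$$U_k\ge(1-\eta)(\beta_k-2\eta).$$

A distribution with atoms at most $1/n_2$ is a mixture of uniform distributions on $n_2$-element sets, since these are the vertices of the polytope of such distributions. It therefore satisfies the same bound. Taking $\eta$ small proves Claim $k$. ∎

### B.4 The upper bounds

For $m<\infty$, choose $\rho>1$ with $C/\rho>C_{m+1}$.

**Lemma 3.** *Suppose that the unit balls about $\mu_1,\dots,\mu_K$ cover $Y$. Then Algorithm 1 flags every $x$ at distance at least $C$ from all these centers.*

**Proof.** Step 1 cannot accept $x$, by the triangle inequality.

For Step 2, take any probability vector on $Y$. One of the balls, with center $\mu$, has mass at least $1/K$. Let $\nu$ be the conditional distribution on this ball, with Hilbert-space mean $f$ and variance $v$. Then $v+\|f-\mu\|^2\le1$.

The average of $r$ independent draws from $\nu$ has mean squared error $v/r$. So some $T\in Y^r$ has $\|\bar z_T-f\|\le r^{-1/2}$. Since $\mu$ is feasible in the definition of $c=c(x,T)$,
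$$\|c-f\|\le\|\mu-\bar z_T\|+r^{-1/2}\le\|\mu-f\|+2r^{-1/2}.$$
It follows that
$$\mathbb E_\nu\operatorname{dist}(z,c)^p=v+\|c-f\|^2\le(1+2r^{-1/2})^2\le(1+\rho^p)/2 .$$
By Markov's inequality, the ball of radius $\rho$ about $c$ has $\nu$-mass at least $\theta$. Its original mass is at least $\theta/K=1/L$, so Step 2 does not accept. ∎

**Lemma 4.** *For $m<\infty$, the store always has size $O(K^{m+1})$, whichever flagged inputs are added to it. Under Assumption 1, and for any $C>1$, its size is also at most $K(1+\frac2{C-1})^s$.*

**Proof.** Suppose $x$ is flagged while $Y\ne\emptyset$. By the minimax theorem applied to Step 2, there is a random candidate center that lies within $\rho$ of each stored point with probability at least $1/L$. All candidates are at distance at least $C$ from $x$. After dividing distances by $\rho$, the store is therefore an $L$-ladder for slack $C/\rho$.

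Averaging over the random center of the last stored point gives a ball of radius $\rho$ containing at least $(|Y|-1)/L$ stored points. Theorem 2 gives $|Y|\le1+A'L^{m+1}$.

For the second bound, Step 1 keeps stored points at least $C-1$ apart. Each cluster lies in a unit ball of an $s$-dimensional normed space. Comparing volumes gives the claim. ∎

These lemmas prove the upper bound on $N^\star$. For $m<\infty$, they also give the running time, because the linear program has $|Y|^r=\operatorname{poly}(K)$ constraints.

For the sample bound, feed the samples to Algorithm 1, treating every flag as a false alarm. Output the union of all acceptance sets that occur. This union is sound.

Let $N$ bound the store size. Let $e_t$ be the conditional probability that sample $t$ is flagged, and let $I_t$ indicate that event. Then $\mathbb E[e^{-I_t}\mid\text{past}]\le e^{-e_t/2}$, so
$$\mathbb E\exp\Big(\tfrac12\sum_te_t-\sum_tI_t\Big)\le1 .$$
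Since $\sum_tI_t\le N$, with probability at least $1-\delta$ the output has false-alarm rate at most
$$\min_te_t\le\frac{2(N+\log(1/\delta))}n. \tag{7}$$
This proves the upper bound on $n^\star$.

### B.5 Hard instances

**Lemma 5.** *Let $B\ge2$.*

*(a) For each $m\ge1$, a unit ball contains $B^m$ points with the following property. For each of these points $x$, the others are covered by $m(B-1)$ unit balls whose centers are at distance $C_m$ from $x$.*

*(b) A unit ball contains $B$ points such that, for each of them, the others lie in one unit ball whose center is at distance $C_\infty$ from it.*

*The ambient dimension is finite. For $p=1$, all points and centers are subsets of a finite measure space.*

**Proof.** For (a), index the points by the leaves of a complete $B$-ary tree of depth $m$. Given a leaf $x$, call a node a *side node* if it is off the path to $x$ and its parent is on that path. There are $m(B-1)$ side nodes, and their subtrees partition the other leaves. We give one center for each.

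*The case $p=2$.* Use (1) with $C=C_m$, so that $0=v_0<\dots<v_m=1$. Give the nodes orthonormal vectors $e_\alpha$. Put the root at the origin. Place a node $\alpha$ of height $k-1$ at
$$o_\alpha=o_{\text{parent}(\alpha)}+\sqrt{v_k-v_{k-1}}\,e_\alpha .$$
A leaf is then at squared distance $v_k$ from its ancestor of height $k$. In particular, all leaves lie in the unit ball.

For a side node $\alpha$ of height $k-1$,
$$\|x-o_\alpha\|^2=2v_k-v_{k-1}=(C_m-\sqrt{1-v_{k-1}})^2 .$$
Move from $o_\alpha$ directly away from $x$ by $\sqrt{1-v_{k-1}}$. The resulting center is at distance $C_m$ from $x$. This displacement is orthogonal to every increment below $\alpha$. Hence each leaf below $\alpha$ is at squared distance $v_{k-1}+(1-v_{k-1})=1$ from the center.

*The case $p=1$.* Put $\lambda_j=2^{m-j}/(2^m-1)$ for $1\le j\le m$. Then
$$\sum_j\lambda_j=1,\qquad \lambda_j-\sum_{i>j}\lambda_i=\frac1{2^m-1}.$$
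Give each node $\alpha$ of depth $j\ge1$ its own region $R_\alpha$ of measure $2\lambda_j$, with all regions disjoint. Give each leaf $\ell$ in its subtree a half $R_\alpha(\ell)\subset R_\alpha$. Choose these halves independent, for example as coordinate half-cubes.

The point for $\ell$ is the union of its halves along its path. It has measure $1$, so it lies in the unit ball about the empty set. For a side node $\alpha$ of depth $j$, take the center
$$c=R_\alpha\ \cup\ \bigcup_{\alpha'}\big(R_{\alpha'}\setminus R_{\alpha'}(x)\big),$$
where $\alpha'$ ranges over the proper non-root ancestors of $\alpha$.

A leaf below $\alpha$ differs from $c$ on exactly half of each region along its path, and nowhere else. Its distance to $c$ is $1$. The distance from $x$ to $c$ is
$$2\sum_{i<j}\lambda_i+2\lambda_j+\sum_{i\ge j}\lambda_i=2+\lambda_j-\sum_{i>j}\lambda_i=C_m .$$

For (b) with $p=2$, take the points $e_i/\sqrt2$ and the centers $-e_i/\sqrt2$. With $p=1$, take independent halves of a region of measure $2$, and use their complements as centers. ∎

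**Lemma 6.** *Let a configuration from Lemma 5 have $n$ points and centers in total. For each $\varepsilon>0$, it maps into $\ell_p^s$ with every distance changed by at most $\varepsilon$, provided $s\ge A_\varepsilon\log n$.*

**Proof.** All distances are at most $4$. For $p=2$, the claim is the Johnson–Lindenstrauss lemma [13], which preserves the distances among $n$ points within a factor $1\pm\varepsilon$ in dimension $O(\varepsilon^{-2}\log n)$.

For $p=1$, use the parity method of [15]. Draw a Poisson process of intensity $\kappa$, and map a set to the parity of the number of process points in it. Two sets at distance $\Delta$ receive different bits with probability $(1-e^{-2\kappa\Delta})/2$. This is within $\kappa^2\Delta^2$ of $\kappa\Delta$.

Take $s$ independent bits, each scaled by $1/(\kappa s)$, with $\kappa=\varepsilon/32$. Every expected distance is then correct within $\varepsilon/2$. Hoeffding's inequality and a union bound finish the proof. ∎

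**Lemma 7.** *Under the hypotheses of Theorem 1, and for small enough $a$, there is a set $X\subset\mathbb R_+^s$ of size at least $\max\{2,N_-\}$ with two properties. First, $K$ unit balls cover $X$. Second, for each $x\in X$, the set $X\setminus\{x\}$ is covered by $K$ unit balls whose centers are all at distance at least $C$ from $x$.*

**Proof.** We first build one block, using a small constant $a_0=a_0(p,C)$.

- If $1\le m<\infty$, use Lemma 5(a) with $B=\min\{1+\lfloor K/(2m)\rfloor,\lfloor e^{a_0s}\rfloor\}$.
- If $m=\infty$, use Lemma 5(b) with $B=\lfloor e^{a_0s}\rfloor$.
- If $m=0$ or $B=1$, use a single point.

In the first two cases, $C$ is strictly below the distance supplied by Lemma 5. Lemma 6 and a rescaling therefore place the block in $\mathbb R^s$, with covering radii at most $1$ and separation at least $C$.

Take $\lfloor K/2\rfloor+1$ widely separated translates of the block in the nonnegative orthant. To cover $X\setminus\{x\}$, use one ball for each other block and at most $\lfloor K/2\rfloor$ balls for the block containing $x$. The size bound follows from the choice of $B$. ∎

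### B.6 The lower bounds

Let $X$ be the set from Lemma 7, and put $N=|X|$. All models below have supports $S_j=[s]$.

**Streams.** Present the points of $X$ as safe inputs. When $x$ arrives, the history is consistent with a model for which $x$ is far. A sound detector must flag it. Hence $N^\star\ge N$.

**Samples.** Call one point of $X$ heavy and the others light. Let $P$ give the heavy point mass $1-4q$ and each light point mass $4q/(N-1)$.

For a light point $x$, obtain $P_x$ by moving its mass to the heavy point. Then $P_x$ is supported on a model for which $x$ is far. A successful learner accepts $x$ with probability at most $1/4$ under $P_x$.

The laws of the samples under $P$ and $P_x$ differ in total variation by at most $4qn/(N-1)$. Under $P$, the expected fraction of accepted light points is therefore at most
$$\frac14+\frac{4qn}{N-1}.$$
Success under $P$ requires accepting at least $3/4$ of the light points with probability at least $3/4$. So this expectation is at least $9/16$, which gives
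$$n^\star\ge\frac{5(N-1)}{64q}\ge\frac N{32q}.$$
After decreasing $a$, this completes the proof of Theorem 1. ∎

### B.7 Coresets and contamination

**Proof of Corollary 1.** We may assume $|X|>K$. Farthest-first traversal gives $K+1$ points, pairwise at least $\Delta$ apart, such that every point of $X$ is within $\Delta$ of one of them. Put these points in $Y$.

Choose $C'\in(C_{m+1},C)$ and set $\kappa=C/C'$. Consider the radii $\tau=\kappa^j\Delta/2$, for $j\ge0$, that are at most $\kappa\Delta/(C-1)$. There are $O(1)$ of them. For each one, run Algorithm 1 on $X$ with slack $C'$, store every flagged point, and add the store to $Y$. Lemma 4 gives $|Y|=O(K^{m+1})$.

Suppose $K$ centers cover $Y$ with radius $R$. Two of the first $K+1$ points share a center, so $R\ge\Delta/2$.

If $R\ge\Delta/(C-1)$, these centers cover $X$ with radius $R+\Delta\le CR$. Otherwise, one of the chosen radii satisfies $R\le\tau\le\kappa R$. In that run, every point was either stored or accepted. By Lemma 3, each accepted point is within $C'\tau\le CR$ of a center.

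For the lower bound, apply Lemma 7 with a slack in $(C,C_m)$ and $s=O(\log K)$. No point of the resulting set can be omitted from a coreset. ∎

**Proof of Proposition 1.** Take $n=\lceil4(N_++\log8)/q\rceil\le13N_+/q$. If $\xi\le q/(200N_+)$, all samples lie in $\mathcal S$ with probability at least $7/8$.

Conditional on this event, the output is sound. By (7), with probability at least $7/8$ it rejects at most $q/2$ of $P(\cdot\mid\mathcal S)$. The total false-alarm rate is then at most $q/2+\xi\le q$. The overall success probability exceeds $3/4$.

If $\xi\ge8q/N_-$, every light point in Appendix B.6 has mass at most $\xi$. So $P$ itself is admissible for each model in which a light point is far. For every sample size, a successful learner accepts each light point with probability at most $1/4$. This contradicts the required expected fraction $9/16$. ∎
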